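# Dropout, depth and Lipschitz continuity: a tight lower bound for overparameterized networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Than and Vu argued that Dropout acts as a Lipschitz constraint, and that Dropout networks of logarithmic depth escape the curse of dimensionality. Their bounds come from weight norms and from the rescaling that follows training. We determine what the random masks themselves can do. We give a classification problem in $\mathbb R^n$ that one hidden layer of $2n$ ReLU units solves with Lipschitz constant $L$. With the masks on, the least width $w\ge n$ that solves it with $K\le n$ hidden layers satisfies

$$\log w=\Theta\Big(\log n+\min\Big\{n^{1/K},\ \frac{\log L}{K}\Big\}\Big).$$

The lower bound allows arbitrary real weights and skip connections. On this problem, therefore, the masks do limit the Lipschitz constant, but the limit $w^{\Theta(K)}$ grows with depth. At polynomial width it disappears when the depth reaches $(1+o(1))\log n/\log\log n$.

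## 1 Introduction

*Dropout* (Srivastava et al., 2014) trains a network $h$ by minimizing a sample version of

$$\mathbb E_{(x,y)\sim P}\ \mathbb E_r\ \mathrm{loss}\big(h(x,r),y\big),\tag{1}$$

where the random mask $r$ keeps each hidden unit with probability $q$. After training, the masks are removed and the weights are multiplied by $q$.

Than and Vu (2021) explain the success of Dropout through Lipschitz continuity. Under bounds on the weight norms, the rescaling puts a factor $q^K$ into the Lipschitz constant of a network of depth $K$. They deduce a generalization gap of order $m^{-1/2}$ from $m$ samples once $K\ge\frac12\log_{1/q}m$. To obtain a small test error, they further assume that the family is overparameterized enough to reach zero loss.

The masks play no part in this argument, which suggests two ways to strengthen it. *Can the masks limit the Lipschitz constant with no norm bounds at all?* And *can a Dropout network of less than logarithmic depth be rich enough to make (1) small whenever a small plain network fits the data?* We answer both questions with one example.

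Our contributions are as follows.

▷ We prove a structure theorem for Dropout networks of any depth. A unit can reliably align its gradient with a direction, to high precision, only if that direction is close to a sparse combination of input weight vectors.

▷ We deduce that a target with one hidden layer and $2n$ units can require width $\exp(\Omega(n^{1/K}))$ under Dropout. Below this width every network is close to random guessing.

▷ We give two constructions that match the lower bound, up to a constant factor in $\log w$, for all depths $K\le n$ and all Lipschitz constants in our family. At polynomial width, logarithmic depth can be reduced by a factor of order $\log\log n$ and no more.

*Organization:* Section 2 reviews earlier work. Section 3 states the lower bound and the constructions. Section 4 draws consequences for learning, and Section 5 concludes. The proofs are in the appendices.

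## 2 Related work

*Capacity and approximation under Dropout:* Gao and Zhou (2016) and Arora et al. (2021) bound the Rademacher complexity of Dropout networks from above. Helmbold and Long (2017) show that Dropout is insensitive to various rescalings, so that it differs from a norm penalty. Manita et al. (2022) prove universal approximation with the masks on, and Yao (2026) gives rates for Sobolev classes. Yao's accuracy lower bound freezes a mask and applies a VC dimension bound, so it holds equally without Dropout. An argument of that kind cannot show that a small plain network is hard to imitate.

*Computation with unreliable gates:* Circuits of bounded fan-in can be made reliable at a constant factor in depth (von Neumann, 1956), and some such factor is necessary (Evans and Schulman, 1999). The closest work to ours is that of Reischuk (2000) on unbounded fan-in. He shows that large fan-in does not save depth when the fault probabilities are unknown. When they are known exactly, threshold circuits can be made reliable while keeping polynomial size and constant depth. The Dropout rate is known exactly, and our lower bound shows that this positive result does not extend to ReLU networks on real inputs.

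*Lower bound techniques:* The trade-off $\exp(n^{\Theta(1/K)})$, and the plan of simplifying one layer at a time by randomness, recall the parity lower bound of Håstad (1986). Kane and Williams (2016) combine random restrictions with anti-concentration for threshold circuits of depth two and three. We also count linear pieces along lines, as in Telgarsky (2016), and use the sign-pattern bound of Warren (1968).

## 3 Dropout and Lipschitz continuity

*Notations:* A network of depth $K$ and width $w$ has $K$ hidden layers of at most $w$ units each, followed by one output unit in layer $K+1$. On input $x\in\mathbb R^n$, unit $a$ computes

$$z_a=b_a+\langle\omega_a,x\rangle+\sum_j W_{aj}\,r_j\,\sigma(z_j),\qquad \sigma(t)=\max(t,0).$$

The sum runs over the hidden units of all earlier layers. The $r_j$ are independent Bernoulli variables with mean $q\in(0,1)$. Inputs are never dropped. We call $\omega_a$ an *input weight vector* and write $h(x,r)$ for the value of the output unit.

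Let $\mathcal H(w,K)$ be the family of all such networks, with arbitrary real parameters. The *Dropout risk* is

$$F(P,h)=\Pr_{(x,y)\sim P,\ r}\big[\,y\,h(x,r)\le0\,\big].$$

It bounds (1) from below for the hinge and square losses. The gradient $g_a$ of $z_a$ with respect to $x$ is computed by the chain rule with $\sigma'(0)=0$. Unmarked norms are Euclidean or spectral. Throughout, $n\ge2$ and constants may depend on $q$.

We begin with the structure theorem, proved in Appendix A.

**Theorem 1 (Stable direction ⇒ sparse direction).** *For each $\delta\in(0,1)$ there is $C=C(q,\delta)$ with the following property. Let $w\ge\max(n,K)$, $h\in\mathcal H(w,K)$ and $x\in\mathbb R^n$. Let $\nu$ be a unit vector at distance more than $1/3$ from the span of every set of at most $C^K(\log w)^{K-1}$ input weight vectors. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Then, with probability at least $1-\delta$, every unit $a$ satisfies*

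$$\|\Pi g_a\|\ge\theta\|g_a\|,\qquad \theta=\tfrac13(9nw)^{-K/2}.$$

In a plain network, a single unit can add $n$ vectors exactly. Under Dropout, one layer can enlarge an exact sum only by a factor of about $\log w$. For longer sums it can improve the precision by about $\sqrt w$, the gain from averaging. The exponent $K/2$ of $w$ is optimal (Appendix C).

### 3.1 A simple target that is hard under Dropout

Fix a margin $0<\gamma\le 1/(4n)$ and put $\rho=1/(4n^2)$. Draw $s\in\{\pm1\}^n$, $v\in[0,\rho]^n$ and $y\in\{\pm1\}$ uniformly and independently. Let $\bar v$ be the mean of the coordinates of $v$, and set

$$x_i=s_i(1+u_i),\qquad u_i=v_i-\bar v+y\gamma/n.\tag{2}$$

Let $P_\gamma$ be the law of $(x,y)$. Then $\|u\|_1\le1/(2n)$ and $\|x\|_1=n+y\gamma$. The plain network

$$\eta(x)=\frac1\gamma\Big(\sum_{i=1}^n\big(\sigma(x_i)+\sigma(-x_i)\big)-n\Big)$$

therefore returns the label exactly. Its Lipschitz constant is $L=\sqrt n/\gamma$. No function that returns the labels has a smaller one, because changing $y$ moves $x$ by $2\gamma/\sqrt n$.

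The following lower bound is proved in Appendix B.

**Theorem 2 (Lower bound at every depth).** *For each $\delta\in(0,1)$ there is $c=c(q,\delta)>0$ such that, if $n\le w\le\exp(c\,n^{1/K})$, every $h\in\mathcal H(w,K)$ satisfies*

$$F(P_\gamma,h)\ \ge\ \frac12-\delta-72\,n^3\gamma\,(36nw^3)^{K/2}.$$

The network may depend on $\gamma$ and $q$ in any way. The obstruction thus applies to every training method and every sample size.

### 3.2 Networks that match the lower bound

The constructions in the next theorem appear in Appendix C. They use no skip connections.

**Theorem 3 (Upper bounds).** *There is $C=C(q)$ with the following property. Let $K\le n$ and $\delta\in(0,1/2)$. Suppose that either*

1. $w\ge Cn\log^2(n/\delta)\,(n/\gamma)^{2/K}$, *or*
2. $w\ge(n/\delta)^C\exp(Cn^{1/K})$.

*Then some $h\in\mathcal H(w,K)$ has $F(P_{\gamma'},h)\le\delta$ for all $\gamma'\in[\gamma,1/(4n)]$.*

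The first network averages many copies and corrects the averaging error in the next layer, as in iterative refinement. The second adds small groups exactly, by listing the possible surviving copies. The better of the two is always optimal in the following sense.

**Corollary 1 (The price of Dropout).** *Let $K\le n$. Let $w^*$ be the least $w\ge n$ for which some $h\in\mathcal H(w,K)$ has $F(P_\gamma,h)\le1/3$. With constants depending only on $q$,*

$$\log w^*=\Theta\Big(\log n+\min\Big\{n^{1/K},\ \frac{\log L}{K}\Big\}\Big).$$

*In particular, let $n\to\infty$ with $L\ge n^{\log n}$. Then $w^*$ is polynomial in $n$ for $K=\lceil\log n/\log\log n\rceil$. It is superpolynomial for $K\le(1-\varepsilon)\log n/\log\log n$, for every fixed $\varepsilon>0$.*

*Comparison with known bounds:* Error bounds of the form $w^{-O(K)}$ are known for plain networks and curved targets (Yarotsky, 2017; Safran and Shamir, 2017). Our target is itself a small ReLU network, so counting pieces gives nothing by itself. Theorem 1 supplies the missing fact: the pieces of a masked network are tilted away from those of the target.

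Superpolynomial lower bounds for plain networks face complexity-theoretic barriers when the target has a polynomial Lipschitz constant (Vardi et al., 2021). There is no conflict, since our bound is superpolynomial only when $L$ is.

## 4 Learning with Dropout networks

This section turns to the approximation error and the generalization gap. All corollaries are proved in Appendix D.

### 4.1 Approximation error

The effect does not depend on tuning the margin to the network. Let $\bar P$ be the mixture of the $P_\gamma$ with $\gamma$ uniform on $(0,1/(4n)]$. Its inputs have a density, and the sign of $\|x\|_1-n$ classifies it without error.

**Corollary 2.** *There are $c,C>0$ such that, for $n^C\le w\le\exp(c\,n^{1/K})$,*

$$w^{-2K}\ \le\inf_{h\in\mathcal H(w,K)}F(\bar P,h)\ \le\ w^{-K/3}.$$

### 4.2 From small training error to large test error

Let $\widehat P$ be the empirical distribution of $m$ independent examples from $P_\gamma$.

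**Corollary 3.** *Let $\gamma=4^{-n}$ and $\delta\in(0,1/6)$. There is $c=c(q,\delta)>0$ such that the following holds whenever*

$$\max\{n,\ m\lceil q^{-1}\log(K/\delta)\rceil\}\le w\le\exp(c\,n^{1/K}).$$

*With probability at least $1-m^22^{-n}$, some $h\in\mathcal H(w,K)$ has $F(\widehat P,h)\le\delta$. Every $h\in\mathcal H(w,K)$ has $F(P_\gamma,h)\ge\frac12-2\delta$.*

Thus every empirical minimizer has a gap of at least $\frac12-3\delta$. No implicit bias of the optimizer can help, because the family has no good member.

### 4.3 How far the Lipschitz explanation reaches

Say that a network *solves* $P_\gamma$ if its Dropout risk is at most $1/3$.

▷ Below the critical depth, the masks impose a Lipschitz limit without any norm bound. For $n^C\le w\le\exp(c\,n^{1/K})$, Theorems 2 and 3 show that $P_\gamma$ can be solved if $L\le w^{K/3}$, and cannot if $L\ge w^{2K}$. This limit increases exponentially with depth, whereas the factor $q^K$ decreases.

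▷ At logarithmic depth and a fixed polynomial width, $P_\gamma$ can be solved for every $L$. When $m$ is polynomial in $n$, this is the depth regime of Than and Vu. Their norm bounds therefore cannot be replaced by the masks.

▷ If their zero-loss assumption is imposed on the objective (1), it requires nearly logarithmic depth or superpolynomial width, even for targets with one hidden layer.

These statements concern the network with its masks on. They do not bound the risk of the rescaled test-time network, which is a plain network and can equal $\eta$. The Lipschitz limit also depends on the target: it arises here because the decision boundary has exponentially many normal directions.

## 5 Conclusion

We have determined, up to constants in the exponent, the width that a Dropout network of a given depth needs to imitate a simple plain network. One constant remains open. In the regime where $L$ governs the width, our bounds are $L^{2/(3K)}$ and $L^{2/K}$, up to factors polynomial in $n$.

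## References

- R. Arora, P. Bartlett, P. Mianjy, N. Srebro. Dropout: explicit forms and capacity control. *ICML*, 2021.
- W. Evans, L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.
- W. Gao, Z.-H. Zhou. Dropout Rademacher complexity of deep neural networks. *Sci. China Inf. Sci.*, 2016.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
- D. Helmbold, P. Long. Surprising properties of dropout in deep networks. *COLT*, 2017.
- D. Kane, R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *STOC*, 2016.
- O. Manita, M. Peletier, J. Portegies, J. Sanders, A. Senen-Cerda. Universal approximation in dropout neural networks. *JMLR*, 2022.
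- R. Reischuk. Can large fanin circuits perform reliable computations in the presence of faults? *Theoret. Comput. Sci.*, 2000.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- I. Safran, O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.
- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- K. Than, N. Vu. Generalization of GANs and overparameterized models under Lipschitz continuity. arXiv:2104.02388, 2021.
- G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. *COLT*, 2021.
- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
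- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253, 2026.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Stable direction ⇒ sparse direction

We use two published results.

**Fact 1** (Rudelson and Vershynin, 2013, Corollary 2.4). *Let $X$ have independent coordinates of mean $0$ and variance $1$, bounded in absolute value by $B$. There is $c_0=c_0(B)>0$ such that, for every matrix $M\ne0$ and vector $d$,*

$$\Pr\big[\|MX-d\|<\tfrac12\|M\|_F\big]\le2\exp\big(-c_0\|M\|_F^2/\|M\|^2\big).$$

**Fact 2** (Warren, 1968; Goldberg and Jerrum, 1995). *Any $J\ge1$ real polynomials of degree at most $D\ge1$ in $k$ variables take at most $(8eDJ)^k$ sign patterns in $\{-1,0,1\}^J$.*

In the three lemmas below, $r\in\{0,1\}^w$ is the mask of one layer and $\epsilon>0$.

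**Lemma 4.** *There are $C_1,c_1>0$, depending only on $q$, such that the following holds. If $M$ has at least $t$ singular values greater than $\epsilon$, then $\Pr[\|Mr-d\|\le5\epsilon]\le C_1e^{-c_1t}$ for every $d$.*

**Proof:** The singular value decomposition gives a matrix $B$ with $\|B\|\le1/\epsilon$ such that $BM$ consists of $t$ orthonormal rows. The event implies $\|BMr-Bd\|\le5$. For $t>100/(q(1-q))$, apply Fact 1 to $BM$ and $X=(r-q\mathbf 1)/\sqrt{q(1-q)}$. Enlarge $C_1$ to cover smaller $t$. □

**Lemma 5.** *Let $T=T'+E$ be an $n\times w$ matrix with $\operatorname{rank}T'\le t$ and $\|E\|\le\epsilon$. For every $r\in\{0,1\}^w$ there is $\xi\in\mathbb R^w$ with at most $t$ nonzero entries and $\|Tr-T\xi\|\le2\sqrt{nw}\,\epsilon$.*

**Proof:** The columns of $E$ satisfy $\sum_j\|E_j\|\le\sqrt w\,\|E\|_F\le\sqrt{nw}\,\epsilon$. Minimize $\sum_j\xi_j\|E_j\|$ subject to $\xi\ge0$ and $T'\xi=T'r$. This linear program is bounded below, and $r$ is feasible. It therefore has an optimal basic solution $\xi$, which has at most $t$ nonzero entries. Then

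$$\|Tr-T\xi\|\le\|Er\|+\|E\xi\|\le2\sum_jr_j\|E_j\|\le2\sqrt{nw}\,\epsilon.\qquad\square$$

Later layers can react to the mask. We therefore need a form of Lemma 4 that holds uniformly over coefficients chosen after $r$ is seen, with no bound on their size.

**Lemma 6.** *Let $w\ge n$. Let $T_\alpha\in\mathbb R^{n\times w}$ and $d_\alpha\in\mathbb R^n$ be affine functions of $\alpha\in\mathbb R^k$. Except with probability $w^{15k}C_1e^{-c_1t}$, the following holds for all $\alpha$: if $\|T_\alpha r-d_\alpha\|\le\epsilon$, then $T_\alpha$ has at most $t$ singular values greater than $\epsilon$.*

**Proof:** Put

$$S_\alpha=T_\alpha^\top(T_\alpha T_\alpha^\top+\epsilon^2I)^{-1},\qquad H_\alpha=S_\alpha T_\alpha,\qquad p_\alpha=S_\alpha d_\alpha.$$

A singular value $\lambda$ of $T_\alpha$ gives the singular value $\lambda/(\lambda^2+\epsilon^2)\le1/(2\epsilon)$ of $S_\alpha$, and $\lambda^2/(\lambda^2+\epsilon^2)\le1$ of $H_\alpha$.

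Suppose that a pair $(\alpha,r)$ violates the conclusion. Then $H_\alpha$ has more than $t$ singular values above $1/2$, and $\|H_\alpha r-p_\alpha\|\le1/2$. In particular, all entries of $H_\alpha$ and $p_\alpha$ lie in $[-2w,2w]$. Call $\alpha$ *bad* if it belongs to a violating pair for some mask.

Each of these $w^2+w$ entries is a ratio of polynomials in $\alpha$ of degree at most $2n$, with positive denominator $\det(T_\alpha T_\alpha^\top+\epsilon^2I)$. Classify $\alpha$ by comparing each entry with each multiple of $w^{-2}$ in $[-2w,2w]$. These comparisons are the signs of at most $10w^5$ polynomials of degree at most $2n$. By Fact 2 there are at most $(160e\,nw^5)^k\le w^{15k}$ classes.

In each class that contains a bad element, fix one. This choice does not depend on the random mask. Let $(\alpha,r)$ be a violating pair, and let $\alpha'$ be the representative of its class. Corresponding entries differ by at most $w^{-2}$, so

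$$\|H_{\alpha'}r-p_{\alpha'}\|\le\tfrac12+w^{-1/2}+w^{-3/2}\le\tfrac52.$$

By Lemma 4 with threshold $1/2$, this has probability at most $C_1e^{-c_1t}$ for each $\alpha'$. A union bound finishes the proof. □

**Proof of Theorem 1:** Pad each hidden layer to exactly $w$ units. For a unit $a$ in layer $\ell$ or later, let $g_a^\ell$ be the part of $g_a$ contributed by the input and by layers before $\ell$. Thus $g_a^1=\omega_a$, and $g_a^\ell=g_a$ when $a$ is in layer $\ell$. For $a$ in a later layer,

$$g_a^{\ell+1}=g_a^\ell+\sum_{j\in\text{layer }\ell}r_j\,W_{aj}\,\mathbf 1[z_j>0]\,g_j^\ell.\tag{3}$$

Everything on the right of (3), apart from the displayed $r_j$, is determined by the masks of earlier layers.

Let $\Lambda=3\sqrt{nw}$ and $\epsilon_\ell=\frac13\Lambda^{1-\ell}$, so that $\epsilon_{K+1}=\theta$. Let $\mathcal E_\ell$ be the event that $\nu$ is within $\epsilon_\ell$ of the span of at most $k_\ell$ of the vectors $g_a^\ell$. Here $k_{K+1}=1$, and the other $k_\ell\ge1$ are chosen below. If a unit in layer $\ell$ violates the conclusion of the theorem, then $\mathcal E_\ell$ holds.

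*The output layer.* Condition on the masks before layer $K$, which determine $\mathcal E_K$. By (3), the output gradient is $g(r)=g^0+Tr$, where $g^0$ and the columns of $T$ are multiples of vectors $g_a^K$. The event $\mathcal E_{K+1}$ says that $g\ne0$ and $\|\Pi g\|\le\theta\|g\|$.

Suppose that this event has conditional probability more than $\delta/2$. Let $\tau>0$ be a median of $\|g\|$ given the event. Then

$$\Pr\big[\|\Pi Tr+\Pi g^0\|\le\theta\tau\big]\ge\delta/4.$$

By Lemma 4, $\Pi T$ has at most $t_0=t_0(q,\delta)$ singular values above $\theta\tau$. So $T=\nu\nu^\top T+\Pi T$ is within $\theta\tau$ of a matrix of rank at most $t_0+1$.

Choose a mask in $\mathcal E_{K+1}$ with $\|g\|\ge\tau$, and put $\alpha=\langle\nu,g\rangle/\|g\|^2$. Then $|\alpha|\le1/\tau$ and $\|\nu-\alpha g\|\le\theta$. Lemma 5 gives $\xi$ with at most $t_0+1$ nonzero entries such that

$$\|\nu-\alpha(g^0+T\xi)\|\le\theta+2\sqrt{nw}\,\theta\le\epsilon_K.$$

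Hence $\mathcal E_K$ holds if we take $k_K=t_0+2$. This proves $\Pr[\mathcal E_{K+1}\setminus\mathcal E_K]\le\delta/2$.

*The other layers.* Let $\ell<K$ and $k=k_{\ell+1}$, and condition on the masks before layer $\ell$. Fix a set $I$ of at most $k$ units in layers after $\ell$. By (3),

$$\sum_{a\in I}\alpha_ag_a^{\ell+1}-\nu=T_\alpha r-d_\alpha,\qquad d_\alpha=\nu-\sum_{a\in I}\alpha_ag_a^\ell.$$

Here $T_\alpha$ is linear in $\alpha$, and its $j$th column is a multiple of $g_j^\ell$.

There are at most $(Kw+2)^k\le w^{3k}$ sets $I$. Choose an integer $t\le C_2(q,\delta)\,k\log w$ with $w^{18k}C_1e^{-c_1t}\le\delta/(2w)$. Except with probability $\delta/(2K)$, the conclusion of Lemma 6 with $\epsilon=\epsilon_{\ell+1}$ then holds for every $I$.

In that case, let $(I,\alpha)$ witness $\mathcal E_{\ell+1}$. The matrix $T_\alpha$ is within $\epsilon_{\ell+1}$ of a matrix of rank at most $t$. Lemma 5 gives $\xi$ with at most $t$ nonzero entries and $\|T_\alpha\xi-d_\alpha\|\le\Lambda\epsilon_{\ell+1}=\epsilon_\ell$. So $\mathcal E_\ell$ holds if we take $k_\ell=k+t$. This proves $\Pr[\mathcal E_{\ell+1}\setminus\mathcal E_\ell]\le\delta/(2K)$.

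These choices give $k_1\le C^K(\log w)^{K-1}$ for a suitable $C$. The hypothesis on $\nu$ says that $\mathcal E_1$ fails. Summing over the layers, the probability that any $\mathcal E_\ell$ holds is at most $\delta$. □

## B Proof of the lower bound

**Proof of Theorem 2:** The hypothesis gives $n^{1/K}\ge(\log2)/c$. By taking $c$ small we may assume that $n$ is large and that $n^{1/K}\ge2$. In particular $K\le\log_2n\le w$.

Let $x^\pm$ be the inputs (2) with the same $(s,v)$ and $y=\pm1$, and use the same mask for both. Let $\mathcal A$ be the event $h(x^-,r)<0<h(x^+,r)$. Outside $\mathcal A$ at least one of the two is misclassified, so

$$F(P_\gamma,h)\ge\tfrac12(1-\Pr[\mathcal A]).\tag{4}$$

*Step 1: most normal directions are not sparse.* Let $\nu=s/\sqrt n$ and $k=C^K(\log w)^{K-1}$, with $C$ from Theorem 1. For small $c$ we have $k\log w\le(Cc)^Kn\le Cc\,n$ and $k\le n/2$.

Let $V$ be a subspace of dimension at most $n/2$. Fact 1, applied to $s$ and the projection onto $V^\perp$, gives $\Pr[\operatorname{dist}(\nu,V)\le1/3]\le2e^{-c_0n/2}$. The input weight vectors give at most $w^{3k}\le e^{3Ccn}$ relevant spans. For small $c$, the hypothesis of Theorem 1 therefore fails with probability at most $\delta$.

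Apply Theorem 1 at $x^-$, which is independent of the mask. Except with total probability $2\delta$,

$$\|\Pi g_a\|\ge\theta\|g_a\|\quad\text{at }x^-\text{ for all units }a.\tag{5}$$

*Step 2: a correct pair lies near a sideways breakpoint.* Fix the mask. The *pattern* of an input is the list of gates $\mathbf 1[z_a>0]$ over all units, including the output. Let $\pi$ be the pattern of $x^-$. Freezing the gates at $\pi$ turns each $z_a$ into an affine function $\tilde z_a$ with gradient $g_a$. By induction on the layers, an input has pattern $\pi$ if and only if $\mathbf 1[\tilde z_a>0]=\pi_a$ for all $a$.

Suppose that $\mathcal A$ and (5) hold. Then $x^+$ does not have pattern $\pi$, so some $\mathbf 1[\tilde z_a>0]$ differs between $x^-$ and $x^+$. For this unit,

$$g_a\ne0,\qquad|\tilde z_a(x^-)|\le\|g_a\|\,\|x^+-x^-\|=2\gamma\|g_a\|/\sqrt n.$$

Extend $x^-$ affinely to all $v\in\mathbb R^n$. By (2), $\partial x^-/\partial v_i=s_i\Pi e_i$, where $e_i$ is the $i$th basis vector. So (5) gives an index $i$ with

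$$|\partial\tilde z_a/\partial v_i|=|(\Pi g_a)_i|\ge\theta\|g_a\|/\sqrt n.$$

Put $\Delta=3\gamma/\theta$. Changing $v_i$ by $\Delta$ makes $\tilde z_a$ positive in one direction and negative in the other. One of these two changes alters the pattern.

*Step 3: breakpoints are few.* Fix $s$, $r$, $i$ and all coordinates of $v$ except $v_i$. Consider an interval of values of $v_i$ on which the gates before layer $\ell$ are constant. Each pre-activation of layer $\ell$ is affine there, so its gate changes at most once. By induction, the line splits into at most $2(w+1)^K$ intervals of constant pattern.

The probability that $v_i$ is within $\Delta$ of a dividing point is thus at most $4\Delta(w+1)^K/\rho$. Summing over $i$ gives

$$\Pr[\mathcal A]\le2\delta+\frac{4n\Delta(w+1)^K}{\rho}\le2\delta+144\,n^3\gamma\,(36nw^3)^{K/2}.$$

Together with (4), this proves the theorem. □

## C Proofs of the upper bounds

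A *channel* is a set of units in one layer, and its output is the sum of their masked activations. It *carries* $A\ge0$ if one distinguished unit has activation $A$ and all the others have activation $0$. The channel is *alive* if that unit is kept. Its output is then $A$, and otherwise $0$. Given the earlier masks, disjoint channels are alive independently with probability $q$.

Fix an example $(x,y)$ from $P_{\gamma'}$, where $\gamma'\ge\gamma$.

**Proof of Theorem 3, part 1:** For a large constant $C'=C'(q)$, put

$$\kappa=\tfrac12\Big(\frac{\gamma}{8n}\Big)^{1/K},\qquad R=\lceil C'\log(n/\delta)\rceil,\qquad N=\lceil R/\kappa^2\rceil.$$

Each layer stores numbers $A_0,\dots,A_n\ge0$, each in $N$ channels. In the first layer, $A_0=n$ comes from a bias, and $A_i=|x_i|$ comes from two units with pre-activations $\pm x_i$. Write $o_{i,1},\dots,o_{i,N}$ for the outputs of the channels carrying $A_i$, and define

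$$D_i=\frac{1-\kappa/2}{qN}\sum_{t=1}^No_{i,t},\qquad Q_0=\sum_{i=1}^nD_i,\qquad Q_i=D_i\quad(i\ge1).$$

Call a layer *good* if, for every $i$, the fraction of live channels is within $q\kappa/2$ of $q$ and one of the first $R$ channels is alive. By Hoeffding's inequality, a layer fails to be good with conditional probability at most

$$(n+1)\big(2e^{-q^2\kappa^2N/2}+e^{-qR}\big)\le\delta/K.$$

In a good layer, $(1-\kappa)A_i\le D_i\le A_i$.

In the next layer, each channel for index $i$ consists of $R$ units with pre-activations

$$o_{i,t}-\sum_{t'<t}o_{i,t'}-Q_i,\qquad t=1,\dots,R.$$

This equals $A_i-Q_i$ for the first live $t$, and is nonpositive for every other $t$. So the channel carries $\sigma(A_i-Q_i)$.

Suppose that all layers are good, and put $S=\sum_{i\ge1}A_i$. In the first layer, $S=n+y\gamma'\le2n$ and $A_0=\sigma(S-y\gamma')$. Each step replaces $S$ by $S-Q_0\le\kappa S$, and preserves the identity for $A_0$. In layer $K$ we therefore have $\kappa S\le2n\kappa^K\le\gamma/8$.

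Let the output be $h=Q_0-D_0+\gamma/4$.

- If $y=1$, then $D_0\le A_0\le S$, so $h\ge-\kappa S+\gamma/4>0$.
- If $y=-1$, then $h\le S-(1-\kappa)(S+\gamma')+\gamma/4\le\kappa S-\gamma/4<0$.

The width is at most $(n+1)NR$, which has the stated order. □

*Optimality of the exponent in Theorem 1.* Take this network with constant $\delta$, and suppose that $y=-1$ and all layers are good. Near $x$, layer $K$ has $A_i=\lambda_i|x_i|$ with $0\le\lambda_i\le\kappa^{K-1}$, and $A_0=S+n-\|x\|_1$. Also $D_i=\mu_iA_i$ with $\mu_i\in[1-\kappa,1]$. Hence

$$\partial h/\partial x_i=s_i\big(\mu_0+(\mu_i-\mu_0)\lambda_i\big).$$

For $\nu=s/\sqrt n$ and $w=(n+1)NR$, it follows that $\|\Pi\nabla h\|/\|\nabla h\|\le4\kappa^K\le4(Cn\log^2n/w)^{K/2}$ when $\kappa\le1/4$. The nonzero input weight vectors are the $\pm e_i$, and $\nu$ is at distance at least $1/\sqrt2$ from the span of any $n/2$ of them.

**Proof of Theorem 3, part 2:** Put

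$$f=\lceil n^{1/K}\rceil,\qquad R=\big\lceil(8/q)\big(f+\log(n^2/\delta)\big)\big\rceil,\qquad\beta_\ell=1-\ell/K.$$

At level $\ell$, split the coordinates into consecutive blocks of size $f^\ell$, the last possibly shorter. Level $K$ has a single block. Write $U_B=\sum_{i\in B}u_i$, and recall that $\|u\|_1\le1/(2K)$. Layer $\ell$ will have $R$ channels for each level-$\ell$ block $B$, all carrying $\sigma(\beta_\ell+U_B)$.

In the first layer, a channel for $B$ has one unit for each $\tau\in\{\pm1\}^B$, with pre-activation $\beta_1+\sum_{i\in B}(\tau_ix_i-1)$. This equals $\beta_1+U_B$ if $\tau$ agrees with $s$ on $B$. Otherwise it is at most $1-2+\frac12<0$.

Now let $\ell<K$, so that every value carried in layer $\ell$ is at least $1/(2K)$. Let a block $B$ of level $\ell+1$ have children $B_1,\dots,B_p$, where $p\le f$, with channel outputs $o_{i,t}$. A channel for $B$ has one unit for each tuple of positive integers with $t_1+\dots+t_p\le R$. Its pre-activation is

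$$z=\beta_{\ell+1}+\sum_{i=1}^p(o_{i,t_i}-\beta_\ell)-3K\sum_{i=1}^p\sum_{t<t_i}o_{i,t}.$$

There are three cases.

- If each $t_i$ is the first live channel of $B_i$, then $z=\beta_{\ell+1}+U_B$.
- If some selected channel is dead, then $z\le\beta_{\ell+1}-\beta_\ell+\|u\|_1<0$.
- If some earlier channel is alive, then $z\le1+\frac12-\frac32=0$.

So the channel carries the required value whenever the first live indices exist and sum to at most $R$. This fails with the probability that a sum of $p$ independent geometric variables exceeds $R$. By the Chernoff bound, that probability is

$$\Pr[\mathrm{Bin}(R,q)<p]\le e^{-qR/8}\le\delta/n^2.$$

Layer $K$ carries $\sigma(y\gamma')$. Let $h$ be the sum of its outputs minus $\gamma/2$. Its sign is correct unless all $R$ channels are dead, which has probability at most $\delta/n^2$.

There are at most $n^2$ failure events in total. A channel has at most $2^R$ units, so the width is at most $nR2^R\le(n/\delta)^C\exp(Cn^{1/K})$. □

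## D Proofs of the corollaries

**Proof of Corollary 1:** The upper bound is Theorem 3 with $\delta=1/3$, since $n/\gamma\le L^2$.

For the lower bound, apply Theorem 2 with $\delta=1/12$ and $w=w^*$. Either $\log w>cn^{1/K}$, or

$$L\le864\,n^{7/2}(36nw^3)^{K/2}\le w^{19K}.$$

Together with $w\ge n$, this gives the formula.

If $K=\lceil\log n/\log\log n\rceil$, then $n^{1/K}\le\log n$. If $K\le(1-\varepsilon)\log n/\log\log n$, then $n^{1/K}\ge(\log n)^{1/(1-\varepsilon)}$ and $(\log L)/K\ge\log n\log\log n$. The last two claims follow. □

**Proof of Corollary 2:** Let $1/\gamma_0=576n^3(36nw^3)^{K/2}$. Theorem 2 with $\delta=1/8$ gives $F(P_\gamma,h)\ge1/4$ for all $\gamma\le\gamma_0$. These margins have probability $4n\gamma_0$. So $F(\bar P,h)\ge n\gamma_0$, which is at least $w^{-2K}$ when $w\ge n^C$ and $C$ is large.

For the upper bound, the hypothesis gives $K\le n$, as in Appendix B. Take $\gamma=w^{-2K/5}$ and $\delta=w^{-K}$. For large $C$ we have $\gamma\le1/(4n)$, and condition 1 of Theorem 3 holds. The resulting network has $F(\bar P,h)\le4n\gamma+\delta\le w^{-K/3}$. □

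**Proof of Corollary 3:** For small $c$, the hypothesis forces $n$ to be large and $n^{1/K}\ge2$. Hence $Kn^{1/K}\le n$, and

$$72n^3\gamma(36nw^3)^{K/2}\le72n^34^{-n}w^{5K}\le72n^34^{-n}e^{5cn}\le\delta.$$

Theorem 2 now gives the bound on $F(P_\gamma,h)$.

With probability at least $1-m^22^{-n}$, the sign vectors of the examples are distinct. Let $R=\lceil q^{-1}\log(K/\delta)\rceil$. For each positive example with sign vector $s$, put $R$ units with pre-activation $\langle s,x\rangle-n+1$ in the first layer. This value is at least $1/2$ on that example and negative on the others.

Give each later hidden layer $R$ units, each summing the outputs of the previous layer. Let $h$ be the sum of the outputs of layer $K$ minus $1/4$. Negative examples are always classified correctly. A positive example is misclassified only if some layer loses all $R$ of its active units, which has probability at most $K(1-q)^R\le\delta$. □
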